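# EXACT WORST-CASE RATES OF AN ITERATIVE ALGORITHM FOR SYSTEMS OF VARIATIONAL INEQUALITIES AND FIXED POINT PROBLEMS IN \(L^p\) SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jeong proved that a Halpern-type relaxed extragradient algorithm for a \(k\)-strict pseudo-contraction converges strongly in uniformly convex, \(q\)-uniformly smooth spaces. We find the exact order of its worst-case error in infinite-dimensional \(L^p\), for \(1<q\le\min\{p,2\}\) and anchoring weights that decay like a power. The initial distance is bounded above and the initial residual is bounded below by a small constant. The domain must have infinitely many disjoint directions of recession, as the whole space and obstacle sets do. According to the sign of an explicit number \(\theta(p,q)\), the order is a power of \(n\), or \((\log n)^{-1/(p-q)}\), or \(1\). In the last two cases no deterministic method using \(n\) values of the mapping has a better order. For example, in \(L^6\) with \(q=2\) the optimal order is \((\log n)^{-1/4}\).

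2020 Mathematics Subject Classification: 47J25, 47H06, 47H09, 65Y20.

Key words and phrases: Rate of convergence, lower bound, \(k\)-strict pseudo-contraction, \(L^p\) space.

## 1. Introduction

In what follows, \(E\) is an infinite-dimensional real \(L^p\) space, \(1<p<\infty\), and \(1<q\le\min\{p,2\}\). Thus \(E\) is uniformly convex and \(q\)-uniformly smooth. With the notation \(x^{\langle s\rangle}=|x|^s\operatorname{sgn}x\), its duality mappings are
\[
j_p(x)=x^{\langle p-1\rangle},\qquad j_q(x)=\|x\|^{q-p}j_p(x).
\]
Let \(C\subset E\) be closed and convex, and let \(k>0\). A mapping \(S:C\to C\) is a \(k\)-strict pseudo-contraction (cf. [2]) if \(A=I-S\) satisfies
\[
\langle Ax-Ay,j_q(x-y)\rangle\ge k\|Ax-Ay\|^q,\qquad x,y\in C. \tag{1.1}
\]
Every mapping satisfying (1.1) is Lipschitz with constant \(k^{-1/(q-1)}\).

Halpern's iteration [4] was adapted to strict pseudo-contractions by Zhou [15] for \(q=2\), and by Zhang and Su [14] for general \(q\). To solve a system of two variational inequalities together with a fixed point problem for a nonexpansive mapping \(T:C\to C\), Jeong [5] studied the scheme
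\[
\begin{cases}
x_1=u\in C,\\
y_n=Q_C(x_n-\mu Ax_n),\\
x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_n[\delta Tx_n+(1-\delta)Q_C(y_n-\lambda Ay_n)],
\end{cases}\tag{1.2}
\]
where \(Q_C\) is a sunny nonexpansive retraction onto \(C\). Under conditions that include \(\alpha_n\to0\) and \(\sum\alpha_n=\infty\), the iterates converge strongly to \(Q_Fu\), where \(F\) is the solution set. Remark 3.1 of [5] applies this to \(L^p\), \(1<p\le2\). No rate is given.

Rates for related schemes usually concern the residual, as in [11], or assume a modulus of accretivity or a similar condition, as in [10]. We ask how small the actual error \(\|x_n-Q_Fu\|\) must be when only (1.1) is assumed of \(A\). The answer is governed by
\[
M=M_p=\max_{0\le s\le1}\frac{|s-s^{p-1}|}{1+s^p},\qquad
\theta=\frac{(p-q)M^2-(q-1)}{q(p-1)}. \tag{1.3}
\]
For the normalized problems of Definition 2.2, we obtain the following worst-case orders.

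| | \(\theta>0\) | \(\theta=0\) | \(\theta<0\) |
|---|---|---|---|
| (1.2) with \(\alpha_n\asymp1/n\) | \(n^{-\theta/(1+\theta)}\) | \((\log n)^{-1/(p-q)}\) | \(1\) |
| (1.2) with \(\alpha_n=0\) | \(n^{-\theta}\) | \((\log n)^{-1/(p-q)}\) | \(1\) |
| Lower bound for all deterministic methods | \(n^{-q\theta/(q-1)}\) | \((\log n)^{-1/(p-q)}\) | \(1\) |

The first two rows are exact up to constants. No weights with \(\sum\alpha_n=\infty\) improve the exponent \(\theta/(1+\theta)\).

Several ingredients come from elsewhere. The constant \(M_p\) is known from the numerical index of \(L^p\) [7], and the scalar inequality in Lemma 2.2 is of the Stroock–Varopoulos type found in [6]. Symmetrizing a Lipschitz mapping by amenability is a standard device [1]; we use a theorem of Giordano and Pestov [3]. The cutoff argument in Theorem 3.1 is in the spirit of [8], and Theorem 4.1 adapts Nemirovsky's resisting oracle [9]. A different rigidity property of \(L^p\), concerning nonexpansive mappings with locally compact displacement, was proved by Wu [12].

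## 2. Preliminaries

The letters \(c,K\) denote positive constants that may change from line to line. We write \(a_n\asymp b_n\) if \(cb_n\le a_n\le Kb_n\).

**Definition 2.1.** A nonempty closed convex set \(C\subset E\) is *wide* if there are disjointly supported unit vectors \(e_1,e_2,\dots\) such that \(C+te_i\subset C\) for all \(i\) and all \(t\ge0\).

The space \(E\) and the obstacle sets \(\{x:x\ge g\}\), \(g\in E\), are wide sunny nonexpansive retracts of \(E\).

**Proposition 2.1.** ([13]) *There is \(c_q>0\) such that, for all \(x,y\in E\),*
\[
\|x+y\|^q\le\|x\|^q+q\langle y,j_q(x)\rangle+c_q\|y\|^q.
\]

Let \(L=L^p[0,1]\), with positive cone \(L_+\) and constant function \(\mathbf 1\). Let \(\Gamma\) be the group of positive isometries of \(L\) induced by the invertible measure class preserving transformations of \([0,1]\). We give it the strong operator topology, which is the usual weak topology on these transformations.

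**Proposition 2.2.** ([3]) *Every continuous action of \(\Gamma\) on a nonempty compact Hausdorff space has a fixed point.*

We always assume the following conditions, which are implied by those of [5]:
\[
\begin{gathered}
0<\delta<1,\qquad 0<\lambda,\mu<\min\{1,(qk/c_q)^{1/(q-1)}\},\\
\alpha_n,\beta_n,\gamma_n\ge0,\qquad \alpha_n+\beta_n+\gamma_n=1,\qquad \liminf\gamma_n>0.
\end{gathered}\tag{2.1}
\]
Since \(\lambda,\mu<1\) and \(S(C)\subset C\), the retraction in (1.2) is only applied to points of \(C\).

**Lemma 2.1.** *If \(Sz=z\), then for all \(x\in C\),*
\[
\|x-\mu Ax-z\|^q\le\|x-z\|^q-\mu\Big(q-\frac{c_q\mu^{q-1}}k\Big)\langle Ax,j_q(x-z)\rangle,
\]
*and the same holds with \(\lambda\) in place of \(\mu\).*

*Proof.* Combine Proposition 2.1 with (1.1). ∎

Thus each forward step strictly decreases the distance to \(z\) unless \(Ax=0\). When \(\operatorname{Fix}(S)\ne\emptyset\), as assumed in [5], the solution set of [5] is therefore \(F=\operatorname{Fix}(S)\cap\operatorname{Fix}(T)\).

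**Definition 2.2.** For \(k,\eta>0\), let \(\mathcal P(k,\eta)\) consist of all problems \((C,S,T,u)\) such that \(C\) is a wide sunny nonexpansive retract of \(E\), \(S:C\to C\) is a \(k\)-strict pseudo-contraction, \(T:C\to C\) is nonexpansive, \(F\ne\emptyset\), \(u\in C\), and
\[
\|u-Q_Fu\|\le1,\qquad \|u-Su\|\ge\eta.
\]
For fixed parameters in (1.2), put \(\mathcal E_n=\sup\|x_n-Q_Fu\|\), the supremum being over \(\mathcal P(k,\eta)\).

The residual condition excludes the trivially slow examples \(S=(1-\varepsilon)I\) with \(\varepsilon\to0\).

**Lemma 2.2.** *Every \(p\)-integrable random variable \(\xi\) satisfies*
\[
\mathbb E\xi\;\mathbb E\xi^{\langle p-1\rangle}\ge-M^2\,\mathbb E|\xi|^p. \tag{2.2}
\]
*If \(p\ne2\), equality holds for some nonconstant two-valued \(\xi\in L\). Moreover, for \(v,g\in E\) with \(\|v\|=1\),*
\[
\langle g,j_p(v)\rangle\langle v,j_p(g)\rangle\ge-M^2\|g\|^p. \tag{2.3}
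\]

*Proof.* For real \(x,y\),
\[
(x-y)(x^{\langle p-1\rangle}-y^{\langle p-1\rangle})\le(1+M^2)(x^{\langle p/2\rangle}-y^{\langle p/2\rangle})^2.
\]
If \(xy\ge0\), this holds with constant \(1\) by the arithmetic-geometric mean inequality. Otherwise we may take \(x=1\), \(y=-s^2\), \(0<s\le1\), and use
\[
(1+s^2)(1+s^{2p-2})=(1+s^p)^2+(s-s^{p-1})^2.
\]
Substituting two independent copies of \(\xi\) gives
\[
\mathbb E|\xi|^p-\mathbb E\xi\,\mathbb E\xi^{\langle p-1\rangle}\le(1+M^2)\big(\mathbb E|\xi|^p-(\mathbb E\xi^{\langle p/2\rangle})^2\big),
\]
which implies (2.2). For equality, let \(s\) attain the maximum in (1.3), and let \(\xi\) take the values \(1\) and \(-s^2\) with \(\mathbb E\xi^{\langle p/2\rangle}=0\). For (2.3), apply (2.2) to \(g/v\) under the probability density \(|v|^p\). ∎

**Lemma 2.3.** *Let \(C\) be wide and let \(A:C\to E\) satisfy (1.1). There is a mapping \(\tilde A:C\times L_+\to X=E\oplus_pL\) that satisfies (1.1) in \(X\) and has the form*
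\[
\tilde A(x,0)=(Ax,0),\qquad
\tilde A(x,h)=\Big(B(x,\|h\|),\ f(x,\|h\|)\frac h{\|h\|}\Big)\quad(h\ne0),
\]
*where \(f\) is real-valued.*

We put \(B(x,0)=Ax\) and \(f(x,0)=0\). Both \(B\) and \(f\) are then Lipschitz.

*Proof.* Let \(p'=p/(p-1)\), and let \(h,g\) be dyadic step functions. For large \(n\) they have constant values \(h_i,g_i\) on the \(i\)th dyadic interval of length \(2^{-n}\). Put
\[
V_nh=2^{-n/p}\sum_{i=1}^{2^n}h_ie_{2^n+i},\qquad
V_n'g=2^{-n/p'}\sum_{i=1}^{2^n}g_i\,j_p(e_{2^n+i}).
\]
These maps preserve the \(L^p\) and \(L^{p'}\) norms respectively, and \(j_p(V_nh)=V_n'j_p(h)\). The supports for different \(n\) are disjoint. Hence, for \(x\in E\) and \(x^*\in E^*\),
\[
\|x+V_nh\|\to\|(x,h)\|,\qquad \|x^*+V_n'g\|\to\|(x^*,g)\|.
\]
If \((x^*,g)=j_q(x,h)\), then also \(j_q(x+V_nh)-x^*-V_n'g\to0\), since \(j_q\) is uniformly continuous on bounded sets.

Fix a free ultrafilter \(\mathcal U\) on \(\mathbb N\). For \(x\in C\) and a dyadic step function \(h\ge0\), the formula
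\[
\langle A'(x,h),(x^*,g)\rangle=\lim_{\mathcal U}\langle A(x+V_nh),x^*+V_n'g\rangle
\]
defines an element \(A'(x,h)\) of the reflexive space \(X\). The norm of a difference of two values of \(A'\) is at most the limit of the norms of the corresponding differences for \(A\). Therefore \(A'\) satisfies (1.1). Also \(A'(x,0)=(Ax,0)\), because \(V_n'g\to0\) weakly. Extend \(A'\) to \(C\times L_+\) by continuity.

It follows that the set \(\mathcal K\) of all mappings \(C\times L_+\to X\) that satisfy (1.1) and send each \((x,0)\) to \((Ax,0)\) is nonempty. Its members are uniformly Lipschitz and pointwise bounded, and (1.1) survives pointwise weak limits. So \(\mathcal K\) is compact for pointwise weak convergence.

Let \(U\in\Gamma\) act on \(\mathcal K\) by conjugation with \(\hat U=I\oplus U\). The action is jointly continuous, by the uniform Lipschitz bound and the identity
\[
\langle\hat UA'(\hat U^{-1}w),j_p(w')\rangle=\langle A'(\hat U^{-1}w),j_p(\hat U^{-1}w')\rangle .
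\]
Proposition 2.2 gives a fixed point \(\tilde A\).

The second component of \(\tilde A(x,r\mathbf1)\) is invariant under all measure preserving transformations, so it is constant. Write \(\tilde A(x,r\mathbf1)=(B(x,r),f(x,r)\mathbf1)\). If \(h>0\) a.e. and \(\|h\|=r\), then \(h=U(r\mathbf1)\), where \(U\in\Gamma\) is given by \(Ug=(h/r)(g\circ H)\) and \(H(s)=\int_0^s(h/r)^p\). This proves the formula for such \(h\), and continuity gives it on \(L_+\). ∎

## 3. Main results

Put \(a=M^{-2}\) if \(p\ne2\), and \(a=1/(q-1)\) if \(p=2\). Let
\[
\Delta=p-q-a(q-1).
\]
Then \(a\ge1\), \(aM^2\le1\), and \(\Delta\) has the same sign as \(\theta\). If \(\theta\ge0\), then \(p\ne2\), \(q<p\), and \(\Delta=aq(p-1)\theta\).

The first two theorems determine how flat a mapping satisfying (1.1) can be.

**Theorem 3.1.** *Suppose that \(\theta\ge0\), \(C\) is wide, and \(A:C\to E\) satisfies (1.1). Let \(u,z\in C\) satisfy \(\|u-z\|\le1\) and \(\|Au-Az\|\ge\eta>0\). Then, for \(x\in C\) with \(d=\|x-z\|\in(0,1]\),*
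\[
\langle Ax-Az,j_q(x-z)\rangle\ge\omega(d)\,d^q,\qquad
\omega(d)=\begin{cases}c\,d^{1/\theta},&\theta>0,\\ \exp(-Kd^{\,q-p}),&\theta=0,\end{cases}
\]
*where \(c,K\) depend only on \(p,q,k,\eta\).*

*Proof.* Multiplying \(A\) and \(\eta\) by \(k^{1/(q-1)}\), we may assume \(k=1\). Take \(\tilde A,B,f\) from Lemma 2.3, and the extremal \(\xi\) from Lemma 2.2 with \(\|\xi\|=1\). Thus \(\mathbb E\xi\,\mathbb E\xi^{\langle p-1\rangle}=-1/a\). Put
\[
b=\frac{p-q}{q-1},\qquad \psi=\frac fr,\qquad \kappa=(1+a)\psi-f_r,
\]
where the subscripts \(r\) and \(t\) denote partial derivatives.

(Step 1.) *For \(y\in C\), the function \(f(y,r)\) is nondecreasing in \(r\), and \(f(y,r)/r^{1+a}\) is nonincreasing.*

Applying (1.1) to \((y,r\mathbf1)\) and \((y,r'\mathbf1)\) gives the first assertion. For \(r'=0\) it also gives
\[
\|\tilde A(y,r\mathbf1)-(Ay,0)\|^q\le r^{q-1}f(y,r). \tag{3.1}
\]
For almost every \(r\), the second component of \(\tilde A\) has the derivative \(\psi\xi+(f_r-\psi)(\mathbb E\xi)\mathbf1\) at \((y,r\mathbf1)\) in the direction \((0,\xi)\). Its pairing with \(\xi^{\langle p-1\rangle}\) is \(\kappa/a\). Hence \(\kappa\ge0\) by (1.1), which is the second assertion.

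(Step 2.) *We have \(f(y,1)\ge c\) whenever \(y\in C\) and \(\|y-z\|\le1\).*

Choose \(y'\in\{u,z\}\) with \(\|Ay'-Ay\|\ge\eta/2\). Note that \(\|y'-y\|\le2\). For \(R\ge1\), put \(w_R=\tilde A(y',R\mathbf1)-(Ay,0)\).

Apply (1.1) to \((y',R\mathbf1)\) and each of the points \((y,0)\), \((y,2R\mathbf1)\), and add the results. The sum of the two functionals \(j_q(y'-y,\pm R\mathbf1)\) has norm at most \(2^pR^{q-p}\). Using (3.1) and Step 1 at \((y,2R\mathbf1)\), we obtain
\[
\|w_R\|^q\le2^pR^{q-p}\|w_R\|+(R+2)^{q-1}\big((2R)^{q+a}f(y,1)\big)^{1/q}.
\]
Consequently
\[
\|w_R\|\le KR^{-b}+K_R\,f(y,1)^{1/q^2},
\]
where \(K_R\) depends only on \(p,q,R\). For \(R'\ge R\) we have \(f(y',R)\le f(y',R')\le\|w_{R'}\|\), so (3.1) gives
\[
\eta/2\le\|w_R\|+(R^{q-1}\|w_{R'}\|)^{1/q}.
\]
Fix \(R\) large and then \(R'\) large, in terms of \(p,q,\eta\) only. The last two inequalities then bound \(f(y,1)\) away from zero.

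(Step 3.) *A pointwise inequality.*

Let \(e=(x-z)/d\). For \(0\le t\le d\), write \(f(t,r)=f(z+te,r)\) and
\[
\Phi(t,r)=\langle B(z+te,r),j_p(e)\rangle .
\]
Both functions are Lipschitz, and \(\Phi\) is nondecreasing in \(t\) by (1.1). At an interior point where both are differentiable, apply (1.1) to \((z+te,r\mathbf1)\) and its translate by \(\varepsilon(e,\tau\xi)\), where \(\tau\in\mathbb R\), and let \(\varepsilon\downarrow0\).

The derivative of the second component is \(\tau\psi\xi\) plus a constant function. Since \(\xi\) is nonconstant, its norm is at least \(c|\tau|\psi\). As \(\|(e,\tau\xi)\|^{p-q}\ge1\), we get
\[
\Phi_t+N(\tau)+|\tau|^p\kappa/a\ge c|\tau|^q\psi^q,
\]
where
\[
N(\tau)=\tau\Phi_r\,\mathbb E\xi+\tau^{\langle p-1\rangle}f_t\,\mathbb E\xi^{\langle p-1\rangle}.
\]
The function \(N\) is odd. Hence, for \(\tau>0\),
\[
|N(\tau)|+c\tau^q\psi^q\le\Phi_t+\tau^p\kappa/a.
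\]
Furthermore,
\[
2^{p-1}N(\tau)-N(2\tau)=(2^{p-1}-2)\tau\Phi_r\,\mathbb E\xi.
\]
Since \(p\ne2\) and \(\mathbb E\xi\ne0\), there is a constant \(K_1\) such that, for almost every \((t,r)\),
\[
\tau|\Phi_r|+\tau^q\psi^q\le K_1(\Phi_t+\tau^p\kappa)\qquad\text{for all }\tau>0. \tag{3.2}
\]

(Step 4.) *An ordinary differential inequality.*

Let \(\zeta(t)=\min\{t,d-t\}/d\) and \(\nu=p+b\), so that \(\nu-q=bq\). Write \([g]=d^{-1}\int_0^dg\,dt\), and define
\[
\ell(r)=r^{-a}[\zeta^b\psi],\qquad
Y(r)=d^pr^{-p-a}[\zeta^\nu\Phi_t]=-d^pr^{-p-a}[(\zeta^\nu)'\Phi].
\]
These functions are nonnegative and locally Lipschitz for \(r>0\). By Steps 1 and 2, \(\ell\ge c\) on \((0,1]\). For almost every \(r\),
\[
-r\ell'=r^{-a}[\zeta^b\kappa],\qquad
(p+a)Y+rY'\le\nu d^{p-1}r^{1-p-a}[\zeta^{\nu-1}|\Phi_r|].
\]
Let \(K_2=\nu K_1/(p+a)\). In (3.2), take \(\tau=K_2r/(d\zeta)\), multiply by \(d^pr^{-p-a}\zeta^\nu\), and average over \(t\). Jensen's inequality gives \([\zeta^{bq}\psi^q]\ge r^{aq}\ell^q\), and so
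\[
\frac{K_2}\nu\big((p+a)Y+rY'\big)+K_2^q\,d^{p-q}r^{-\Delta}\ell^q\le K_1(Y-K_2^p\,r\ell').
\]
The terms containing \(Y\) itself cancel. Thus \(Z=Y+\nu K_1K_2^{p-1}\ell\) satisfies
\[
-rZ'\ge c\,d^{p-q}r^{-\Delta}\ell^q. \tag{3.3}
\]

(Step 5.) *Conclusion.*

The quantity to be estimated is
\[
m=\frac{\langle Ax-Az,j_q(x-z)\rangle}{d^q}=\frac{\Phi(d,0)-\Phi(0,0)}d\in[0,1].
\]
Comparing \((z+te,r\mathbf1)\) with \((z,0)\) and with \((x,0)\) in (1.1) gives
\[
\Phi(0,0)-f(t,r)\Big(\frac rt\Big)^{p-1}\le\Phi(t,r)\le\Phi(d,0)+f(t,r)\Big(\frac r{d-t}\Big)^{p-1}.
\]
In the second formula for \(Y\), use the left inequality for \(t<d/2\) and the right one for \(t>d/2\). The result is
\[
Y\le md^pr^{-p-a}+\nu\ell.
\]
Let \(r_0=(md^p)^{1/(p+a)}\le1\). On \((r_0,1]\) we have \(Y\le1+\nu\ell\), and hence \(c\le Z\le K\ell\). There (3.3) gives \((Z^{1-q})'\ge c\,d^{p-q}r^{-\Delta-1}\). Integration yields
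\[
d^{p-q}\int_{r_0}^1r^{-\Delta-1}\,dr\le K.
\]
If \(\Delta=0\), then \(r_0\ge\exp(-Kd^{q-p})\), and we conclude from \(m\ge r_0^{p+a}\). If \(\Delta>0\), then \(r_0\ge c\,d^{(p-q)/\Delta}\), so
\[
m\ge c\,d^{(p+a)(p-q)/\Delta-p}=c\,d^{\,aq(p-1)/\Delta}=c\,d^{1/\theta}.\qquad∎
\]

**Theorem 3.2.** *There is \(c_1>0\), depending only on \(p,q\), with the following property. Let \(e\in E\) be a nonnegative unit vector and let \(0<t\le1/4\). Put \(\bar m=t^{1/\theta}\) if \(\theta>0\) and \(\bar m=\exp(-t^{q-p})\) if \(\theta=0\). If \(\theta<0\), let \(\bar m>0\) be arbitrary. Then there are \(m\in(0,\bar m]\) and \(A_0:E\to E\) such that:*

(a) *for all \(x,y\in E\),*
\[
\langle A_0x-A_0y,j_q(x-y)\rangle\ge c_1\big(\|A_0x-A_0y\|^q+m\|x-y\|^q\big);
\]
(b) *\(A_0x=mx\) whenever \(|x|\le te\);*

(c) *\(A_0(\mathbb Re)\subset\mathbb Re\) and \(\langle A_0(e/2),j_p(e)\rangle\ge c_1\).*

*Proof.* All constants in this proof depend only on \(p,q\).

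(Step 1.) *The construction.*

Take \(\rho=t^{(p-q)/\Delta}\) if \(\Delta>0\), and \(\rho=t\exp(-t^{q-p})\) if \(\Delta=0\). If \(\Delta<0\), take \(\rho>0\) sufficiently small. In each case,
\[
0<\rho\le t,\qquad (\rho^{a+1}/t)^q\le\bar m.
\]
For \(\Delta>0\) this uses \((a+1)(p-q)-\Delta=a(p-1)\). For \(\rho\le r\le1\), put
\[
s=\min\{r/t,1\},\qquad \varepsilon(r)=r^{a(q-1)}s^{q-p}.
\]
On \([\rho,t]\) we have \(\varepsilon(r)=t^{p-q}r^{-\Delta}\). The choice of \(\rho\) therefore ensures that \(\varepsilon\le1\) and \(\int_\rho^1\varepsilon(r)\,dr/r\le K\). Define
\[
\psi(r)=r^a\Big(1+\int_r^1\varepsilon(v)\frac{dv}v\Big),\qquad
\varphi(r)=(r^as)^q=r^a\varepsilon s^p.
\]
Then
\[
r^a\le\psi\le Kr^a,\qquad r\psi'=a\psi-r^a\varepsilon\ge0,\qquad 0\le r\varphi'\le q(a+1)\varphi. \tag{3.4}
\]
Let \(Px=\max\{-te,\min\{x,te\}\}\) and \(Wx=x-Px\). Let \(r=r(x)\) be the point of \([\rho,1]\) nearest to \(\|Wx\|\). With \(c_0\in(0,1]\) to be chosen, set
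\[
A_0x=\psi(r)Wx+c_0\varphi(r)Px,\qquad m=c_0\varphi(\rho).
\]
Then \(m\le\bar m\) and (b) holds. So does (c), because \(W(e/2)=(1/2-t)e\) gives \(\langle A_0(e/2),j_p(e)\rangle\ge4^{-a-1}\).

(Step 2.) *Proof of* (a).

Restrict \(A_0\) to a line with unit direction \(g\), and denote differentiation along it by a dot. For all but countably many points \(x\) of the line, the set \(\{|x|=te,\ g\ne0\}\) is null. At these points, dominated convergence gives \(\dot W=1_Gg\), where \(G=\{|x|>te\}\). Put \(\tau=\|1_Gg\|\).

Almost everywhere on the line, either \(\dot r=0\), or \(r=\|Wx\|\) and \(\dot r=\langle1_Gg,j_p(v)\rangle\) with \(v=Wx/\|Wx\|\). In particular \(|\dot r|\le\tau\). Almost everywhere,
\[
\dot A_0=\psi1_Gg+r\psi'\dot r\,v+c_0\varphi1_{G^c}g+c_0\varphi'\dot r\,Px,
\]
where the terms containing \(\dot r\) are omitted if \(\dot r=0\).

Pair this with \(j_p(g)\). Since \(v\) is supported in \(G\), (2.3) and (3.4) show that the first two terms contribute at least
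\[
(\psi-r\psi'/a)\tau^p=r^a\varepsilon\tau^p/a.
\]
The third contributes \(c_0\varphi(1-\tau^p)\ge c_0r^a\varepsilon(s^p-\tau^p)\). Since \(\|Px\|\le t\le r/s\), Young's inequality bounds the norm of the fourth by
\[
c_0q(a+1)r^a\varepsilon s^{p-1}\tau\le c_0r^a\varepsilon(s^p/2+K\tau^p).
\]
For a sufficiently small \(c_0\), we conclude that
\[
\langle\dot A_0,j_p(g)\rangle\ge c\,r^a\varepsilon(\tau+s)^p.
\]
The same four terms give \(\|\dot A_0\|\le Kr^a(\tau+s)\). Hence
\[
\|\dot A_0\|^q\le Kr^a\varepsilon s^{p-q}(\tau+s)^q\le Kr^a\varepsilon(\tau+s)^p.
\]
Also \(m\le\varphi(r)=r^a\varepsilon s^p\). Therefore
\[
\langle\dot A_0,j_p(g)\rangle\ge c(\|\dot A_0\|^q+m).
\]
The mapping \(A_0\) is locally Lipschitz. Integrating over the segment from \(y\) to \(x\) and applying Hölder's inequality proves (a). ∎

We can now determine the speed of the algorithm.

**Theorem 3.3.** *There is \(\eta_0=\eta_0(p,q,k)>0\) such that the following holds for \(0<\eta\le\eta_0\) and parameters satisfying (2.1).*

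(i) *Suppose that \(\alpha_n\asymp n^{-\sigma}\) for all \(n\ge1\), with \(\sigma>0\), or that \(\alpha_n\equiv0\) and \(\sigma=\infty\). Then, as \(n\to\infty\),*
\[
\mathcal E_n\asymp
\begin{cases}
n^{-\min\{\theta,\ \sigma\theta/(1+\theta)\}},&\theta>0,\\
(\log n)^{-1/(p-q)},&\theta=0,\\
1,&\theta<0.
\end{cases}
\]
(ii) *The lower bounds for \(\sigma=\infty\) hold for every sequence \(\{\alpha_n\}\).*

(iii) *If \(\theta>0\) and \(\sum\alpha_n=\infty\), then \(\mathcal E_n\) is not \(O(n^{-\vartheta})\) for any \(\vartheta>\theta/(1+\theta)\).*

*Proof.* (Step 1.) *Upper bounds.*

Let \(z=Q_Fu\) and \(d_j=\|x_j-z\|\). Lemma 2.1 and induction give \(d_j\le1\), which suffices when \(\theta<0\). Let \(\theta\ge0\). By Lemma 2.1 and Theorem 3.1, for all large \(j\),
\[
d_{j+1}\le d_j+\alpha_j-c_2\,d_j\omega(d_j),
\]
where \(\omega(0)=0\). Neither \(c_2>0\) nor the starting index depends on the problem.

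Let \(n\) be large, put \(\bar\alpha=\max_{n/2\le j<n}\alpha_j\), and choose \(t\ge0\) with \(c_2t\omega(t)\ge2\bar\alpha\). For \(n/2\le j<n\), the inequality \(d_j<t\) implies \(d_{j+1}\le t+\bar\alpha\), whereas \(d_j\ge t\) implies
\[
d_{j+1}\le d_j-\tfrac12c_2\,d_j\omega(d_j). \tag{3.5}
\]
So either \(d_n\le t+\bar\alpha\), or both \(d_j\ge t\) and (3.5) hold throughout this range.

If \(\theta>0\), take \(t=K\bar\alpha^{\theta/(1+\theta)}\). In the second alternative we may assume \(d_n>0\), and (3.5) gives \(d_{j+1}^{-1/\theta}\ge d_j^{-1/\theta}+c\). Hence \(d_n\le Kn^{-\theta}\).

If \(\theta=0\), take \(t=K'(\log n)^{-1/(p-q)}\). For large \(K'\) we have \(\omega(t)=n^{-\epsilon}\) with \(\epsilon<\min\{\sigma,1\}\). This \(t\) is admissible for large \(n\), and \(nt\omega(t)\to\infty\). The second alternative is then impossible, since \(0\le d_j\le1\).

(Step 2.) *Lower bounds.*

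Take \(A_0\) from Theorem 3.2. Choose \(c_3=c_3(p,q,k)\in(0,1]\) so that \(A=c_3A_0\) satisfies (1.1) and is \(1/2\)-Lipschitz. Let \(C=E\), \(S=I-A\), \(T=I\) and \(u=e/2\). Then \(F=\{0\}\), and the problem belongs to \(\mathcal P(k,\eta)\) for \(\eta\le c_1c_3\).

We have \(x_j=d_je\) with \(0<d_j\le1/2\). Each forward step multiplies the coefficient of \(e\) by a number in \([1/2,1]\). This number is at least \(1-m\) when the coefficient is at most \(t\). Thus \(d_{j+1}\ge d_j/4\) always, and
\[
d_{j+1}\ge d_j+\alpha_j/4-2mt\qquad\text{if }d_j\le t. \tag{3.6}
\]
Starting from the last index \(j\le n\) with \(d_j>t\), we obtain
\[
d_n\ge t/8\quad\text{if }16nm\le1,\qquad\qquad
d_n\ge t/4\quad\text{if }\min_{j<n}\alpha_j\ge8mt.
\]
In the first estimate, take \(t=(16n)^{-\theta}\) if \(\theta>0\), and \(t=(\log16n)^{-1/(p-q)}\) if \(\theta=0\). If \(\theta<0\), take \(t=1/4\) and \(\bar m=1/(16n)\). This proves (ii). For \(\theta>0\) and \(\sigma<\infty\), the second estimate with \(t=cn^{-\sigma\theta/(1+\theta)}\) completes (i).

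(Step 3.) *Proof of* (iii).

Suppose that \(\mathcal E_j\le Kj^{-\vartheta}\) for all \(j\). For large \(n\), use the example of Step 2 with \(t=Kn^{-\vartheta}\). Then \(d_j\le t\) for \(j\ge n\), and summing (3.6) gives
\[
\sum_{n\le j<2n}\alpha_j\le4t+8nt^{1+1/\theta}.
\]
If \(\vartheta>\theta/(1+\theta)\), the right side is summable over \(n=2^i\). This contradicts \(\sum\alpha_j=\infty\). ∎

**Remark 3.1.** When \(\theta>0\), the hypothesis \(\sum\alpha_n=\infty\) of [5] strictly slows the algorithm on \(\mathcal P(k,\eta)\). The best exponent is \(\theta/(1+\theta)\) with this hypothesis and \(\theta\) without it.

## 4. Applications

The mappings of Theorem 3.2 also limit methods other than (1.2). A *deterministic method with \(n\) evaluations* receives \(u\), chooses points \(w_1,\dots,w_n\in E\) successively, learns \(Sw_i\) after choosing \(w_i\), and returns a point of \(E\). Its choices may depend in any way on the values already learned.

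**Theorem 4.1.** *There are \(c,\eta_1>0\) and \(n_0\), depending only on \(p,q,k\), with the following property. For every \(n\ge n_0\) and every deterministic method with \(n\) evaluations, there is a problem \((E,S,I,u)\in\mathcal P(k,\eta_1)\) with a unique solution whose distance from the returned point is at least*
\[
c\,n^{-q\theta/(q-1)}\quad(\theta>0),\qquad
c\,(\log n)^{-1/(p-q)}\quad(\theta=0),\qquad
c\quad(\theta<0).
\]

*Proof.* Choose disjointly supported nonnegative unit vectors \(e_{il}\), \(1\le i,l\le2n\), and put \(e=(4n^2)^{-1/p}\sum e_{il}\) and \(u=e/2\). Apply Theorem 3.2 with \(\bar m=n^{-q/(q-1)}\). For \(\theta\ge0\) this determines \(t\), and for \(\theta<0\) we take \(t=1/4\). In each case \(t\) has the order asserted in the theorem.

(Step 1.) *A family of problems.*

For \(1\le i\le2n\), let \(v_i\) be a unit vector with
\[
|v_i|\le n^{-1/p}\sum_le_{il}. \tag{4.1}
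\]
Put \(h=t(4n)^{-1/p}\), and define
\[
Rx=\sum_{i=1}^{2n-1}\langle x,j_p(v_i)\rangle v_{i+1},\qquad
A_1x=A_0x+nm(x-Rx-hv_1).
\]
The \(v_i\) are disjoint, so \(\|R\|\le1\). Hence \(I-R\) is accretive and \(2\)-Lipschitz. Since \((nm)^q\le m\) and \(q\le2\), Theorem 3.2(a) gives
\[
\begin{aligned}
\|A_1x-A_1y\|^q&\le8\big(\|A_0x-A_0y\|^q+m\|x-y\|^q\big)\\
&\le8c_1^{-1}\langle A_1x-A_1y,j_q(x-y)\rangle .
\end{aligned}
\]
Thus \(A_1\) has at most one zero, and \(S=I-c_4A_1\) is a \(k\)-strict pseudo-contraction for some \(c_4=c_4(p,q,k)>0\). The vector
\[
z=h\sum_{i=1}^{2n}\Big(\frac n{n+1}\Big)^iv_i
\]
satisfies \(|z|\le te\) and \((n+1)z=n(Rz+hv_1)\). By Theorem 3.2(b), \(A_1z=0\). Moreover \(\|u-z\|\le1\), and for large \(n\),
\[
\langle A_1u,j_p(e)\rangle\ge c_1-nmh\ge c_1/2.
\]
So the problem belongs to \(\mathcal P(k,\eta_1)\) with \(\eta_1=c_1c_4/2\).

(Step 2.) *The choice of the \(v_i\).*

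Given at most \(n\) points \(w\), we can choose \(v_i\) satisfying (4.1) so that \(j_p(v_i)\) annihilates all of them. Indeed, take an extreme point \(g\) of the polytope
\[
\Big\{g\in[-1,1]^{2n}:\ \sum_lg_l\langle w,j_p(e_{il})\rangle=0\ \text{ for each given }w\Big\}.
\]
At least \(n\) of its coordinates are \(\pm1\). The normalization of \(\sum_lg_l^{\langle1/(p-1)\rangle}e_{il}\) is then a suitable \(v_i\).

Run the method. When it asks for \(Sw_i\), choose \(v_i\) so that \(j_p(v_i)\) annihilates \(w_1,\dots,w_i\). All later functionals will also annihilate \(w_i\), so \(Sw_i\) depends only on \(v_1,\dots,v_i\) and can be reported. After the last evaluation, choose \(v_{n+1},\dots,v_{2n}\) with functionals annihilating all \(n\) points.

Changing the signs of \(v_{n+1},\dots,v_{2n}\) gives a second problem with the same reported values. The two solutions are at distance at least
\[
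2hn^{1/p}\Big(\frac n{n+1}\Big)^{2n}\ge\frac t{15}.
\]
The returned point is at distance at least \(t/30\) from one of them. ∎

For the classical exponent \(q=2\), the critical space can be identified.

**Theorem 4.2.** *Let \(p=6\), \(q=2\) and \(0<\eta\le\min\{\eta_0,\eta_1\}\). Assume (2.1) and \(\alpha_n\asymp1/n\). Then*
\[
\mathcal E_n\asymp(\log n)^{-1/4}.
\]
*No deterministic method with \(O(n)\) evaluations has a better worst-case order, even on the problems in \(\mathcal P(k,\eta)\) with \(C=E\) and \(T=I\).*

*Proof.* For \(0\le s\le1\),
\[
\frac{s-s^5}{1+s^6}=\frac{s(1-s^2)}{s^2+(1-s^2)^2}\le\frac12,
\]
with equality when \(s=1-s^2\). Hence \(M_6=1/2\) and \(\theta=0\). Apply Theorems 3.3 and 4.1. ∎

**Remark 4.1.** The constant \(M_p\) is nondecreasing for \(p\ge2\). For \(q=2\), therefore, the error of (1.2) in Theorem 3.3(i) decays like a power when \(p>6\), and no deterministic method has a uniform rate when \(2\le p<6\). In the setting \(q=p\le2\) of [5, Remark 3.1], we have \(\theta=-1/p\), so again no deterministic method has a uniform rate.

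**Remark 4.2.** Our lower bounds are worst-case bounds: the example may depend on \(n\). For \(\theta>0\), the best exponent among all deterministic methods on the whole space lies between \(\theta\) and \(q\theta/(q-1)\). We have not determined it.
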